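# Visible Risk: The Limits of Batch Policy Learning under Rare-Event Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety constraints often bound a failure probability by a threshold $\tau$ far below $1/n$, where $n$ is the amount of logged data. We ask (i) what a batch can determine about such a constraint when nothing is assumed about how failures occur, and (ii) what kind of function approximation reaches that limit. Call the *visible risk* of a policy the least risk that remains after deleting transitions of small total mass under the data distribution. In every MDP, risk that is not visible cannot be estimated. Conversely, visible risk is recovered to relative accuracy, with overhead logarithmic in $1/\tau$, by any class of bounded capacity that is closed under *capped* Bellman backups. This needs no coverage assumption, allows sudden failures, and tolerates adversarial corruption. Ordinary Bellman completeness cannot replace capped completeness: it can require $\Omega(1/\tau)$ trajectories, even in dimension three with constant coverage. Under bounded transition density, we also reduce learning under multiple constraints to square-loss regression. Inverse-polynomial regression error then suffices to meet exponentially small thresholds.

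## 1 Introduction

We study constrained policy learning from a fixed dataset when the constraints concern rare events. Le, Voloshin and Yue (2019) formulated batch policy learning under constraints, with safe driving and chance constraints among their motivations. They combine Fitted Q Iteration (FQI) with Fitted Q Evaluation (FQE) and bound the violation additively. A bound of order $n^{-1/2}$, however, says nothing about a threshold $\tau=10^{-9}$ until $n$ exceeds $10^{18}$. Later primal-dual methods have the same additive form (Hong et al., 2024; Ko et al., 2025). Small-cost bounds (Wang et al., 2023; Ayoub et al., 2024) improve the scaling to $n\approx1/\tau$, which is the price of waiting to see the policy fail.

A batch can contain more information than this. Unsafe behavior policies may have logged each step of a failure many times, although a safe policy almost never takes those steps in succession. Cheng and Weare (2024) show that tabular temporal-difference estimates exploit this, asymptotically, on chains that move by local steps. But real systems also fail suddenly, logs contain errors, and one prediction error of size $1/n$ can swamp a probability of size $\tau$. We therefore ask: *with no condition on how failures unfold, which constraints can be enforced from batch data, and what must a function class represent to enforce them?*

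Our contributions are:

- **A characterization.** We introduce visible risk and show that it determines the sample complexity of relative-accuracy evaluation. The upper and lower bounds hold for every instance. They differ by a factor polynomial in horizon, capacity and accuracy, and logarithmic in $1/\tau$ (Theorems 4.1 and 4.2).
- **A failure of Bellman completeness.** The standard assumptions of batch RL can force $\Omega(1/\tau)$ trajectories even when all risk is visible (Theorem 4.3). With the same parameters, closure under capped backups needs only $\mathrm{polylog}(1/\tau)$.
- **A reduction to supervised learning.** A capped version of FQI and FQE turns additive regression error into relative error on arbitrarily small values. It makes no realizability assumption (Theorem 4.4).
- **End-to-end guarantees.** We satisfy multiple constraints up to a factor $1+\epsilon$, without Slater's condition. The dependence on coverage, capacity, $\epsilon$ and $\log(1/\tau)$ is necessary (Theorems 4.5–4.7).

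## 2 Problem Formulation

Episodes have $H$ steps and start at a fixed state $x_1$. The state space $\mathrm X$ is arbitrary and the action set $\mathrm A$ is finite. At step $h$, the pair $z=(x,a)$ leads to $x'\sim p_h(\cdot|z)$, and we call $e=(x,a,x')$ a *transition*. We make the usual measurability assumptions.

A transition carries costs $g_0(e),\dots,g_m(e)\ge0$ and a discount $\gamma(e)\in[0,1]$, all of which may depend on $h$. Each discounted cost sums to at most 1 along any path from any state. With $\Gamma_h=\prod_{k<h}\gamma(e_k)$, define
$$G_i(\pi)=\mathbb E^\pi\sum_{h=1}^H\Gamma_h\,g_i(e_h).$$
The objective is $C=G_0$. When one cost is under discussion we drop its index and write $Q_h,V_h$ for its value functions.

### 2.1 Batch Policy Learning at Relative Accuracy

For each $h$, the dataset holds $n$ i.i.d. transitions with their costs and discounts. We write $\mu_h$ for their law and for its marginal on $z$, and $\widehat{\mathbb E}_h$ for the sample average. Different steps may be dependent, as they are for $n$ logged trajectories.

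Let $\Pi$ be a class of deterministic Markov policies and $\mathrm{Conv}(\Pi)$ its finite mixtures. Following Le et al., we consider
$$\min_{\pi\in\mathrm{Conv}(\Pi)}C(\pi)\quad\text{s.t.}\quad G_i(\pi)\le\tau_i,\quad i=1,\dots,m.\tag{OPT}$$
We assume feasibility and write $C^*$ for the infimum. Fix a scale $\tau_0$ for the objective, take all $\tau_i\in(0,1]$, and put $\tau=\min_{i\ge0}\tau_i$. A policy is an **$\epsilon$-solution** if
$$G_i(\pi)\le(1+\epsilon)\tau_i\quad(i\ge1),\qquad C(\pi)\le C^*+\epsilon(C^*+\tau_0).\tag{1}$$
The choice $\tau_0=1$ gives the usual additive guarantee for the objective.

### 2.2 Examples

**Chance constraints.** Take $\gamma\equiv1$ and let $g_i$ indicate entry into an absorbing failure set. Then $G_i$ is a failure probability.

**Discounted costs.** A constant $\gamma$ gives the setting of Le et al., normalized and truncated at $H=O(\log(1/\epsilon\tau)/(1-\gamma))$.

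**Entropic risk.** Given step costs $c\in[0,1]$ and $\theta>0$, take $\gamma(e)=\exp(\theta(c(e)-1))$. Let $g_0=\gamma$ at the last step and $g_0=0$ before it. Then $C=e^{-\theta H}\,\mathbb E\exp(\theta\sum_hc_h)$. With $\tau_0=e^{-\theta H}$, an $\epsilon$-solution minimizes entropic risk to within $2\epsilon/\theta$.

### 2.3 Equivalence between Visibility and Coverage of Failures

A *deletion* is a sequence of functions $\psi_h(e)\in[0,1]$. Its size is $|\psi|=\sum_h\mathbb E_{\mu_h}\psi_h$. It turns the true MDP $M$ into an MDP $M_\psi$, in which transition $e$ is replaced with probability $\psi_h(e)$ by a free move to a cost-free absorbing state. The cost in $M_\psi$ is
$$G^\psi(\pi)=\mathbb E^\pi\sum_h\Gamma_h\,g(e_h)\prod_{k\le h}\big(1-\psi_k(e_k)\big).$$

**Definition 2.1.** The *visible risk* of $\pi$ at resolution $\eta$ is $G^{[\eta]}(\pi)=\inf_{|\psi|\le\eta}G^\psi(\pi)$. The policy is *$(\eta,\epsilon)$-visible* if, for every cost $i$,
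$$G_i^{[\eta]}(\pi)\ge G_i(\pi)-\epsilon\big(G_i(\pi)+\tau_i\big).$$

Visibility is a form of coverage. Define the *cost flow*
$$\nu_h^{\pi,i}(E)=\mathbb E^\pi\Big[\mathbf 1\{e_h\in E\}\sum_{k\ge h}\Gamma_k\,g_i(e_k)\Big].$$
For a chance constraint, $\nu_h^{\pi,i}/G_i(\pi)$ describes the steps leading to failure, conditioned on failure. The *cost-flow concentrability* $\beta$ is the smallest constant such that $\nu_h^{\pi,i}\le\beta\,(G_i(\pi)+\tau_i)\,\mu_h$ for all $h$, $i$ and $\pi\in\Pi$.

**Proposition 2.2.** *Every $\pi\in\Pi$ is $(\epsilon/\beta,\epsilon)$-visible. Conversely, if $\pi$ is $(\eta,\epsilon)$-visible, then $\nu_h^{\pi,i}\le\eta^{-1}(G_i(\pi)+\tau_i)\mu_h$ outside a set of $\nu_h^{\pi,i}$-mass at most $\epsilon(G_i(\pi)+\tau_i)$.* (Proof in Appendix A.)

If ordinary occupancy ratios are at most $\beta_\mu$, then $\beta\le\beta_\mu/\tau$. Section 5 gives a family in which visibility does not degrade with $\tau$ at all.

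## 3 Proposed Approach

Fix $\epsilon\in(0,1/10]$.

### 3.1 Meta-Algorithm

Given candidate policies, estimates $\widehat G_i(\pi)$ and thresholds $\tau_i'$, we solve a linear program over distributions $q$ on the candidates:
$$\min_q\sum_\pi q(\pi)\widehat G_0(\pi)\quad\text{s.t.}\quad\sum_\pi q(\pi)\widehat G_i(\pi)\le\tau_i'\quad(i\ge1).\tag{LP}$$
We return a basic optimal solution, which mixes at most $m+1$ policies. The work lies in producing estimates between the visible risk and the true risk.

FQE regresses the target $Y=g+\gamma v(x')$, where $v$ is the next value estimate. We instead cap this target at many scales. Let $\mathcal T=\{1,\frac12,\frac14,\dots,t_{\min}\}$, where $t_{\min}$ is the largest power of two not exceeding $\epsilon\tau/(2H)$. Put
$$L=|\mathcal T|=O\Big(\log\frac H{\epsilon\tau}\Big),\qquad[y]_t=\frac{\min(y,t)}t\in[0,1].$$
Each $[Y]_t$ is an ordinary bounded label. The key fact, proved in Appendix B, is that an additive error in predicting these labels can be charged to a deletion of comparable size, however small $t$ is.

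### 3.2 Our Main Algorithm

Let $\mathrm F_h$ be a class of $[0,1]$-valued functions of $z$, with $\mathrm F_{H+1}=\{0\}$. Algorithm 1 keeps every sequence of functions that does not visibly fall below its capped backups. It reports the smallest initial value among them.

> **Algorithm 1: Capped evaluation of policy $\pi$ and cost $g$**
>
> **Input:** tolerance $\sigma$. Set $\alpha=\epsilon/H$.
>
> 1. For $f\in\prod_h\mathrm F_h$, let $Y_h=g+\gamma f_{h+1}(x',\pi_{h+1}(x'))$.
> 2. Accept $f$ if, for all $h$, $t\in\mathcal T$ and $u\in\mathrm F_h$,
> $$\widehat{\mathbb E}_h\Big[w\cdot\big([Y_h]_t-(1+\tfrac\alpha2)[f_h]_t\big)\Big]\le3\sigma,\qquad w=\min\big\{1,\ n\big([u]_t-(1+\alpha)[f_h]_t\big)_+\big\}.$$
> 3. Return $\widehat G(\pi)=\inf f_1(x_1,\pi_1(x_1))$ over accepted $f$.

The output depends on $\pi$ only through its actions at finitely many states. Hence (LP) over all of $\Pi$ is a finite program.

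### 3.3 Reduction to Regression

Algorithm 1 searches over all steps jointly. Algorithm 2 makes one backward pass and calls any regression method.

> **Algorithm 2: Capped FQE and capped FQI for cost $g$**
>
> **Input:** margin $b$, and for FQE a policy $\pi$. Set $v_{H+1}=0$.
>
> For $h=H,\dots,1$:
>
> 1. For each $t\in\mathcal T$, regress $[g+\gamma v_{h+1}(x')]_t$ on $z$ to obtain $\widehat r_{h,t}$.
> 2. Set $f_h(z)=\max_{t\in\mathcal T}\ t\,(\widehat r_{h,t}(z)-b)_+$.
> 3. For FQI, choose $\pi_h(x)\in\arg\min_af_h(x,a)$.
> 4. Set $v_h(x)=f_h(x,\pi_h(x))$.
>
> Return $\pi$ and $v_1(x_1)$.

Candidates for (LP) come from a two-player game as in Le et al. We use the multiplicative update for packing problems (Arora et al., 2012).

> **Algorithm 3: Constrained learning by regression**
>
> Set $W=2(m+1)/\epsilon$ and $T=\lceil W\epsilon^{-2}\ln(m+2)\rceil$.
>
> For each $s_0\in\{\tau_0(1+\epsilon)^j:j\ge0\}\cap[0,3]$, set $s_i=\tau_i$ for $i\ge1$ and $\omega=\mathbf 1\in\mathbb R^{m+1}$. Repeat $T$ times:
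>
> 1. Set $\lambda_i=(1-\epsilon)\omega_i/\|\omega\|_1+\epsilon/(m+1)$.
> 2. Obtain $\pi$ from capped FQI with cost $\tau\sum_i\lambda_ig_i/s_i$.
> 3. Obtain each $\widehat G_i(\pi)$ from capped FQE.
> 4. Set $\widehat u_0=(\widehat G_0(\pi)+\tau_0)/s_0$ and $\widehat u_i=\widehat G_i(\pi)/s_i$ for $i\ge1$.
> 5. Update $\omega_i\leftarrow\omega_i(1+\epsilon\widehat u_i/W)$.
>
> Solve (LP) over all policies generated, with $\tau_i'=(1+9\epsilon)\tau_i$.

## 4 Theoretical Analysis

### 4.1 What a Batch Determines

We say that $(\mathrm F,\Pi)$ has *capacity* $d\ge1$ if each $\mathrm F_h$ has pseudo-dimension at most $d$ and, at each step, $\Pi$ has at most $(N|\mathrm A|)^d$ restrictions to any $N\ge2$ states. The second condition holds if $|\Pi|\le2^d$.

**Assumption 1 (Capped completeness).** For all $h$, $i$, $\pi\in\Pi$, $f\in\mathrm F_{h+1}$ and $t\in\mathcal T$,
$$z\mapsto\mathbb E\big[\min\{g_i+\gamma f(x',\pi_{h+1}(x')),\,t\}\,\big|\,z\big]\quad\text{belongs to }\mathrm F_h.$$

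The case $t=1$ is the usual evaluation completeness, with clipping. The assumption holds in tabular MDPs. It also holds in linear, low-rank and block MDPs whose costs and discounts depend on $x'$, because there every bounded function of $x'$ has a linear backup.

We allow an adversary to replace up to $\zeta n$ records at each step. For $n\ge2$, $\delta\in(0,1)$ and a sufficiently large universal constant $K$, put
$$\widetilde d=d\ln(n|\mathrm A|)+\ln\frac{HL(m+1)}\delta,\qquad\sigma=\frac{KH\widetilde d}{\epsilon n}+2\zeta,\qquad\eta_n=16HL\sigma.$$

**Theorem 4.1 (Visible risk is recovered).** *Under Assumption 1, with probability at least $1-\delta$, the following holds for every $\pi\in\Pi$ and every $i$. There is a deletion $\psi$ of size at most $\eta_n$ such that Algorithm 1 satisfies*
$$(1-\epsilon)\,G_i^\psi(\pi)-\epsilon\tau\ \le\ \widehat G_i(\pi)\ \le\ G_i(\pi).$$
*In particular, if $\pi$ is $(\eta_n,\epsilon)$-visible, then $|\widehat G_i(\pi)-G_i(\pi)|\le2\epsilon(G_i(\pi)+\tau_i)$.* (Proof in Appendix C.)

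The theorem assumes no concentrability. It places no bound on how much any function, true or candidate, grows in one step. The converse is just as general.

**Theorem 4.2 (Invisible risk is not).** *Fix any MDP $M$, data distribution, policy $\pi$, and one cost with level $\tau$. If $\pi$ is not $(\frac1{4n},2\epsilon)$-visible, then there is a deletion $\psi$ such that every estimator violates $|\widehat G-G(\pi)|\le\epsilon(G(\pi)+\tau)$ with probability at least $3/8$ in $M$ or in $M_\psi$. One class of capacity $H\log_2(2L)$ satisfies Assumption 1 in both, for $\Pi=\{\pi\}$.* (Proof in Appendix F.)

Let $N(\epsilon)$ be the infimum of $1/\eta$ over all $\eta$ for which $\pi$ is $(\eta,\epsilon)$-visible. On uncorrupted data, evaluation to accuracy $\epsilon$ needs
$$N(2\epsilon)/4$$
samples per step, even when the MDP is known to be one of two. Under Assumption 1, it needs at most
$$O\big(N(\epsilon/2)\,H^2L\widetilde d/\epsilon\big).$$

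### 4.2 Bellman Completeness Is Not Enough

Our objective and constraints are expectations, so one might expect closure under ordinary backups to suffice. It does not, even under the following strong form of coverage.

**Assumption 2 (Bounded transition density).** For some $\kappa\ge1$ and all $a$, $z$, $h<H$ and $B\subseteq\mathrm X$, we have $p_h(B|z)\le\kappa\,\mu_{h+1}(B\times\{a\})$ and $\mu_1(x_1,a)\ge1/\kappa$.

This bounds the occupancy ratio of every policy by $\kappa$.

**Theorem 4.3.** *For every $\tau\le1/10$ there is a family of problems with one constraint, $\tau_0=1$, $|\Pi|=2$, three actions and $H=2+\lceil\log_3(1/\tau)\rceil$, such that:*

1. *The data are complete trajectories of the uniform policy, and $\beta,\kappa\le18$.*
2. *Known linear spaces of dimension at most 3 are closed under the Bellman optimality operator and every policy's evaluation operator, for every linear combination of the costs.*
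3. *If $n\le1/(10\tau)$, every learner fails to return a $\frac14$-solution with probability at least $3/8$ on some member, even if it may output any policy.*

(Proof in Appendix F.)

In the construction, jumps too rare to be logged make two groups of states equal in expectation. The target policy never takes these jumps, but they prevent the class from separating the states it visits from those it avoids. Capping removes their effect.

### 4.3 Guarantee for Capped FQE and FQI

Let $r_{h,t}$ be the conditional mean of the label in step 1 of Algorithm 2.

**Theorem 4.4 (Reduction to regression).** *Let $\eta\le1$, $\kappa\ge1$, $b=\eta/(4H)$ and $\xi=b^3/(8\kappa L)$. Suppose that $\|\widehat r_{h,t}-r_{h,t}\|^2_{L_2(\mu_h)}\le\xi$ for all $h,t$. Then:*

1. *Some deletion of size at most $\eta$ has $G^\psi(\pi)\le v_1(x_1)+\epsilon\tau$.*
2. *Under Assumption 2, capped FQE has $v_1(x_1)\le G(\pi)$, and capped FQI has $v_1(x_1)\le\min_{\pi'}G(\pi')$.*

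(Proof in Appendix D.)

The required accuracy $\xi$ depends on $\tau$ only through $L$. The regression error may come from sampling, misspecification, optimization or corruption.

### 4.4 End-to-End Guarantees

**Theorem 4.5.** *Under Assumption 1, let $\widehat\pi$ solve (LP) over $\Pi$ with the estimates of Algorithm 1 and $\tau_i'=\tau_i$. With probability at least $1-\delta$:*

1. *For some deletion of size at most $(m+1)^2\eta_n$, the costs $G_i^\psi(\widehat\pi)$ satisfy (1) with accuracy $5\epsilon$.*
2. *If the policies in the mixture are $(\eta_n,\epsilon)$-visible, then $\widehat\pi$ is a $5\epsilon$-solution.*

*The condition in part 2 holds when $\zeta\le\epsilon/(64\beta HL)$ and*
$$n\ge32K\,\frac{\beta H^2L\widetilde d}{\epsilon^2}.$$

(Proof in Appendix E.)

Part 1 needs no coverage: the output meets the guarantees in a nearby MDP. For exact feasibility in part 2, use $\tau_i'=(1-4\epsilon)\tau_i$ and compare with the correspondingly tightened problem, provided it is feasible. Since $\beta\le\beta_\mu/\tau$, the bound recovers the $1/\tau$ scaling of small-cost results in the worst case.

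**Theorem 4.6.** *Let Assumption 2 hold, and take $b,\xi$ as in Theorem 4.4. Suppose that every regression in Algorithm 3 has squared error at most $\xi$, and every policy it generates is $(\eta,\epsilon)$-visible. Then it returns a $16\epsilon$-solution, with $C^*$ taken over all policies.* (Proof in Appendix E.)

Algorithm 3 makes $\mathrm{poly}(m,H,1/\epsilon,\log(1/\tau))$ regression calls. Consider least squares over a $[0,1]$-valued class of pseudo-dimension $d$ with squared approximation error at most $\xi/8$. It achieves error $\xi$ with probability $1-\delta$ from $O(\xi^{-1}(d\log(1/\xi)+\log(1/\delta)))$ fresh samples (Le et al., 2019, Appendix E.2). The total sample size is therefore polynomial in these parameters and in $\kappa$, $d$ and $1/\eta$.

**Theorem 4.7.** *There is a universal $c>0$ with the following property. Let $\beta\ge9$, $d\ge4$, $\tau\le1/3$, $H\ge1+\log_2(1/\tau)$ and $\epsilon\le1/64$. There is a family of problems with one chance constraint, capacity $d$ and cost-flow concentrability at most $\beta$, satisfying Assumption 1, such that if*
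$$n\le c\,\frac{\beta Hd\ln(1/\tau)}{\epsilon^2},$$
*every learner fails to return an $\epsilon$-solution with probability at least $3/8$ on some member.* (Proof in Appendix F.)

## 5 Worked Example: Frozen Lake from Pixels

**Environment.** A lake has $S$ hidden cells. Cell $s$ emits an image $x\sim q_s$, and different cells emit different images. The start cell emits only $x_1$. From $(x,a)$, the next cell is $s'$ with probability $\phi_{s'}(x,a)$. The map $\phi$ is an unknown member of a finite class $\Phi$. Costs depend on the cell entered, and $\gamma\equiv1$.

Each cell has a set of neighbors, and under any action each neighbor is reached with probability at least $p$. A move to any other cell is a *jump*. Jump probabilities are arbitrary, and jumps may lead straight into a hole.

**Data.** Suppose $\mu_h(dx,a)\ge q_s(dx)/\kappa$ for all $h,s,a$, as with random restarts. Then Assumption 2 holds. The $[0,1]$-valued functions $\langle\phi,\theta\rangle$ with $\phi\in\Phi$ have pseudo-dimension $O(S+\log|\Phi|)$. They satisfy Assumption 1 and contain every regression function of Algorithm 2.

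**Proposition 5.1.** *Let $G^\circ(\pi)$ be the expected cost collected before the first jump. Every deterministic Markov policy satisfies $G^{[\eta]}(\pi)\ge(1-\kappa\eta/p^2)\,G^\circ(\pi)$.* (Proof in Appendix A.)

**Result.** Suppose the policies considered satisfy $G_i-G_i^\circ\le\frac\epsilon2(G_i+\tau_i)$. They are then $(\epsilon p^2/2\kappa,\epsilon)$-visible, so Algorithm 3 needs a sample size only polylogarithmic in $1/\tau$. This holds even if, in many cells, nearly all the risk comes from jumps that never appear in the data.

## 6 Other Related Work

**Rare events and risk.** The failure-conditioned process is the classical zero-variance importance sampler (Asmussen and Glynn, 2007). Cheng and Weare (2024), the closest earlier work, bound the relative asymptotic variance of tabular LSTD. They do not treat function approximation, control or finite samples. Lu and Yi (2026) study the sample complexity of tabular chance-constrained MDPs. For entropic risk, worst-case bounds are exponential in $\theta H$ (Fei et al., 2020). Theorem 4.5 is polynomial in $\theta H$ when the tilted path laws are covered.

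**Distributional RL.** Wang et al. (2023) obtained small-cost bounds by learning return distributions. Ayoub et al. (2024) then showed that ordinary completeness and log-loss suffice for such bounds. Our map $t\mapsto\mathbb E\min(Y,t)$ is an integrated tail of the one-step target. Theorems 4.3 and 4.5 show that below the level $1/n$, representing this distributional information gives an exponential advantage.

**Techniques.** Minimizing an initial value over a confidence set follows Xie et al. (2021). Truncation gives lower confidence bounds for importance sampling in Thomas et al. (2015). Visibility is a sequential, multiplicative relative of resilience (Steinhardt et al., 2018). Lemma B.1 is a dyadic form of the tail identity of Rockafellar and Uryasev (2000). Hidden subsets, and long chains that conceal them from trajectories, come from Foster et al. (2022) and Jia et al. (2024). Those lower bounds concern classes that are not complete.

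## 7 Discussion

The size of a threshold does not decide whether a batch can enforce it. What matters is whether the risk survives deletion of the transitions that the batch rarely records. Capped backups recover that risk, and ordinary backups in general do not.

Several limits remain. Visibility, like concentrability, cannot be verified from the data, as the proof of Theorem 4.2 shows. Algorithm 1 need not be computationally efficient. Algorithm 3 is oracle-efficient, but it uses Assumption 2 and more samples. Theorems 4.5 and 4.7 differ by a factor of $H$ and logarithmic terms. We report no experiments.

## References

- Arora, Hazan, Kale (2012). The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*.
- Asmussen, Glynn (2007). *Stochastic Simulation: Algorithms and Analysis*. Springer.
- Ayoub, Wang, Liu, Robertson, McInerney, Liang, Kallus, Szepesvári (2024). Switching the loss reduces the cost in batch reinforcement learning. *ICML*.
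- Cheng, Weare (2024). The surprising efficiency of temporal difference learning for rare event prediction. *NeurIPS*.
- Fei, Yang, Chen, Wang, Xie (2020). Risk-sensitive reinforcement learning: near-optimal risk-sample tradeoff in regret. *NeurIPS*.
- Foster, Krishnamurthy, Simchi-Levi, Xu (2022). Offline reinforcement learning: fundamental barriers for value function approximation. *COLT*.
- Haussler (1992). Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation*.
- Haussler (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*.
- Hong, Li, Tewari (2024). A primal-dual-critic algorithm for offline constrained reinforcement learning. *AISTATS*.
- Jia, Rakhlin, Sekhari, Wei (2024). Offline reinforcement learning: role of state aggregation and trajectory data. *COLT*.
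- Ko, Tewari, Hong (2025). Offline constrained reinforcement learning under partial data coverage. arXiv:2505.17506.
- Le, Voloshin, Yue (2019). Batch policy learning under constraints. *ICML*.
- Lu, Yi (2026). Learning chance-constrained MDPs with Bellman distributional certificates. arXiv:2609.30856.
- Rockafellar, Uryasev (2000). Optimization of conditional value-at-risk. *Journal of Risk*.
- Steinhardt, Charikar, Valiant (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*.
- Thomas, Theocharous, Ghavamzadeh (2015). High-confidence off-policy evaluation. *AAAI*.
- Wang, Zhou, Wu, Kallus, Sun (2023). The benefits of being distributional: small-loss bounds for reinforcement learning. *NeurIPS*.
- Xie, Cheng, Jiang, Mineiro, Agarwal (2021). Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*.

## Appendix A. Visibility and Coverage

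**Proof of Proposition 2.2.** Since $1-\prod_{k\le h}(1-\psi_k)\le\sum_{k\le h}\psi_k$, exchanging sums gives
$$G_i(\pi)-G_i^\psi(\pi)\le\sum_h\int\psi_h\,d\nu_h^{\pi,i}.\tag{2}$$
The right side is at most $\beta|\psi|(G_i(\pi)+\tau_i)$, which proves the first claim.

For the converse, fix $h$ and $i$. Let $E$ be the set where the density of $\nu_h^{\pi,i}$ exceeds $(G_i(\pi)+\tau_i)/\eta$, together with a $\mu_h$-null set carrying its singular part. The total mass of $\nu_h^{\pi,i}$ is at most $G_i(\pi)$, so $\mu_h(E)\le\eta$. Deleting $E$ at step $h$ lowers the cost by exactly $\nu_h^{\pi,i}(E)$. Visibility bounds this by $\epsilon(G_i(\pi)+\tau_i)$. ∎

**Proof of Proposition 5.1.** Kill the process at its first jump, and mark its quantities with $\circ$. Fix $h$. Put $U(x')=g(x')+V^\circ_{h+1}(x')$, and let $\overline U(s')$ be its mean under $q_{s'}$.

For $x$ in cell $s$ and any $a$, the value $Q_h^\circ(x,a)$ lies between $p\Sigma_s$ and $\Sigma_s$, where $\Sigma_s$ sums $\overline U$ over the neighbors of $s$. This holds at every step, so $V^\circ$ varies by a factor of at most $1/p$ within a cell. Hence $U(x')\le\overline U(s')/p$ for $x'$ in cell $s'$.

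Let $P_s$ be the probability of being alive in $s$ at step $h$. For each neighbor $s'$ we have $G^\circ\ge P_s\,p\,\overline U(s')$, and therefore $P_sU(x')\le G^\circ/p^2$. On transitions from $s$ to a neighbor,
$$\nu_h^\circ(de)=P_s\,q_s(dx)\,\mathbf 1\{a=\pi_h(x)\}\,p_h(dx'|x,a)\,U(x')\le\frac{\kappa G^\circ}{p^2}\,\mu_h(de).$$
Apply (2) to the killed process. Its cost after a deletion $\psi$ is at most $G^\psi$, which proves the claim. ∎

## Appendix B. From Capped Residuals to Deletions

**Lemma B.1.** *Let $Y\in[0,1]$ be random, let $q\ge0$, and put $D=\max_{t\in\mathcal T}(\mathbb E[Y]_t-q/t)_+$. There is $\psi=\psi(Y)\in[0,1]$ with $\mathbb E\psi\le2D$ and $\mathbb E[(1-\psi)Y]\le q+t_{\min}$.*

*Proof.* If $2D\ge1$, take $\psi=1$. Otherwise let $y\in[0,1]$ be the least number with $\mathbb P(Y>y)\le2D$. Set $\psi=1$ above $y$ and $\psi=0$ below $y$, and choose its value at $y$ so that $\mathbb E\psi=2D$.

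If $y\le t_{\min}$, the claim is immediate. Otherwise choose $t\in\mathcal T$ with $y\le t<2y$. Retained values are at most $y$ and deleted values are at least $y$. Thus
$$q+tD\ \ge\ \mathbb E\min(Y,t)\ \ge\ \mathbb E[(1-\psi)Y]+2Dy\ \ge\ \mathbb E[(1-\psi)Y]+tD.\qquad∎$$

**Lemma B.2.** *Fix a deterministic Markov policy $\pi$, a number $\alpha\ge0$ and functions $f_h\ge0$. Put $v_h(x)=f_h(x,\pi_h(x))$, $v_{H+1}=0$, $Y_h=g+\gamma v_{h+1}(x')$, and*
$$D_h(z)=\max_{t\in\mathcal T}\Big(\mathbb E\big[[Y_h]_t\,\big|\,z\big]-(1+\alpha)\frac{f_h(z)}t\Big)_+.$$
*There is a deletion with $|\psi|\le2\sum_h\mathbb E_{\mu_h}D_h$ and $G^\psi(\pi)\le(1+\alpha)^H\big(v_1(x_1)+\epsilon\tau/2\big)$.*

*Proof.* At every $(h,z)$, apply Lemma B.1 to the conditional law of $\min(Y_h,1)$ with $q=(1+\alpha)f_h(z)$. This defines $\psi$ and bounds its size.

Let $A_h=(1+\alpha)^{H-h+1}$. We show by backward induction that the value function in $M_\psi$ satisfies
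$$V_h^\psi\le A_h\big(v_h+(H-h+1)t_{\min}\big).$$
The case $h=H+1$ is trivial. Since $g+\gamma V^\psi_{h+1}\le1$ and $A_{h+1}\ge1$, the induction hypothesis gives
$$g+\gamma V_{h+1}^\psi\le A_{h+1}\big(\min(Y_h,1)+(H-h)t_{\min}\big).$$
Multiply by $1-\psi_h$ and condition on $z$. The result is
$$Q_h^\psi(z)\le A_{h+1}\big((1+\alpha)f_h(z)+(H-h+1)t_{\min}\big),$$
which completes the induction. Finally, $Ht_{\min}\le\epsilon\tau/2$. ∎

## Appendix C. Generalization Analysis of Algorithm 1

We use two published facts about a class of $[0,1]$-valued functions $\varphi$.

- **Relative deviations** (Haussler, 1992, Section 3). Let $\mathcal N(s)$ bound the $L_1$ covering number at scale $s$ on any $2n$ points. For $a\in(0,1)$ and $\rho>0$,
$$\mathbb P\big(\exists\varphi:\ |\widehat{\mathbb E}\varphi-\mathbb E\varphi|>a(\rho+\widehat{\mathbb E}\varphi+\mathbb E\varphi)\big)\le4\,\mathcal N(a\rho/8)\exp(-a^2\rho n/16).$$
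- **Covering** (Haussler, 1995, Corollary 3). Pseudo-dimension $d$ gives $\mathcal N(s)\le\mathrm e(d+1)(2\mathrm e/s)^d$.

**Step 1: Uniform deviations.** Fix $h,i,t$. Consider the functions $w[Y_h]_t$ and $w[f_h]_t$ as $u$, $f_h$, $f_{h+1}$ and $\pi$ vary.

On $2n$ transitions, $\Pi$ has at most $(2n|\mathrm A|)^d$ restrictions. Fix one. Each of $[u]_t$, $[f_h]_t$ and $[Y_h]_t$ applies, at each point, a fixed continuous nondecreasing map to a value of a function in $\mathrm F_h$ or $\mathrm F_{h+1}$. Thresholds pull back to thresholds under such maps. So each of the three classes has pseudo-dimension at most $d$, whatever $t$ is.

Cover each class at scale $1/(4n^2)$. The weight $w$ is $n$-Lipschitz in $[u]_t$ and $2n$-Lipschitz in $[f_h]_t$, so the products are covered at scale $1/n$. Hence $\ln\mathcal N(1/n)=O(d\ln(n|\mathrm A|))$.

Let $\sigma_0=K\widetilde d/(\alpha n)$. Apply the deviation bound to the uncorrupted data with $a=\alpha/20$ and $a\rho=\sigma_0/2$. For large $K$, the covering scale $\sigma_0/16$ is at least $1/n$, and the exponent is $K\widetilde d/640$. A union bound over $h,i,t$ makes the failure probability at most $\delta$.

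We have $\frac{1+a}{1-a}\le1+\frac\alpha8$ and $\frac{a\rho}{1-a}\le\sigma_0$. Corruption moves each sample average by at most $\zeta$. Since $\sigma=\sigma_0+2\zeta$, all these functions satisfy
$$\widehat{\mathbb E}\varphi\le(1+\tfrac\alpha8)\mathbb E\varphi+\sigma,\qquad\mathbb E\varphi\le(1+\tfrac\alpha8)\widehat{\mathbb E}\varphi+\sigma.\tag{3}$$

**Step 2: The truth is accepted.** True targets are at most 1. Assumption 1 with $t=1$ therefore gives $Q_h^\pi\in\mathrm F_h$ by induction. For $f=Q^\pi$, Jensen's inequality gives $\mathbb E[w[Y_h]_t]\le\mathbb E[w[f_h]_t]$, because $w\ge0$ depends only on $z$. Two applications of (3) yield
$$\widehat{\mathbb E}[w[Y_h]_t]\le(1+\tfrac\alpha8)^2\,\widehat{\mathbb E}[w[f_h]_t]+3\sigma.$$
As $(1+\frac\alpha8)^2\le1+\frac\alpha2$, the sequence $Q^\pi$ is accepted. Thus $\widehat G(\pi)\le G(\pi)$.

**Step 3: Accepted functions have small residuals.** Let $f$ be accepted. Combine its test with (3), and use $(1+\frac\alpha8)^2(1+\frac\alpha2)\le1+\alpha$, to get
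$$\mathbb E\big[w\big([Y_h]_t-(1+\alpha)[f_h]_t\big)\big]\le7\sigma.$$
Choose $u(z)=\mathbb E[\min(Y_h,t)|z]$, which lies in $\mathrm F_h$ by Assumption 1. Put $R=[u]_t-(1+\alpha)[f_h]_t$. The left side above equals $\mathbb E[wR]$, and $wR\ge R_+-1/n$ pointwise. Hence $\mathbb ER_+\le8\sigma$. Since $[f_h]_t\le f_h/t$, summing over $t$ gives $\mathbb ED_h\le8L\sigma$.

**Step 4: Conclusion.** Choose an accepted $f$ whose initial value is at most $\widehat G(\pi)+\epsilon\tau/2$. Lemma B.2 gives a deletion of size at most $16HL\sigma=\eta_n$ with $G^\psi(\pi)\le\exp(\epsilon)(\widehat G(\pi)+\epsilon\tau)$. Since $\exp(-\epsilon)\ge1-\epsilon$, this is the lower bound in Theorem 4.1.

If $\pi$ is $(\eta_n,\epsilon)$-visible, then $G_i^\psi\ge(1-\epsilon)G_i-\epsilon\tau_i$. Consequently
$$(1-\epsilon)^2G_i(\pi)-2\epsilon\tau_i\le\widehat G_i(\pi)\le G_i(\pi),\tag{4}$$
which gives the last claim. ∎

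## Appendix D. Analysis of Capped FQE and FQI

Let $\Delta_h(z)=\max_t|\widehat r_{h,t}(z)-r_{h,t}(z)|$, so that $\mathbb E_{\mu_h}\Delta_h^2\le L\xi$.

**Part 1.** For every $t$ we have $f_h/t\ge\widehat r_{h,t}-b$. In Lemma B.2 with $\alpha=0$, this gives $D_h\le b+\Delta_h$. The resulting deletion has size at most $2H(b+\sqrt{L\xi})\le4Hb=\eta$.

**Part 2.** Let $B_h=\{x:\Delta_h(x,a)>b/2\text{ for some }a\}$ and $B_{H+1}=\emptyset$. Apply Assumption 2 to each action, and then Markov's inequality. For every $z$,
$$p_{h-1}(B_h|z)\le\kappa\,\mu_h(\Delta_h>b/2)\le\frac{4\kappa L\xi}{b^2}=\frac b2.$$
The same calculation at step 1 gives $\mathbf 1\{x_1\in B_1\}\le b/2$, so $x_1\notin B_1$.

Let $Q,V$ be the value functions of $\pi$ for FQE, and the optimal ones for FQI. We claim that $v_h\le V_h$ outside $B_h$. Suppose this holds at step $h+1$. A capped target is at most $t$ even on $B_{h+1}$, so for every $z$ and $t$,
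$$t\,r_{h,t}(z)\le Q_h(z)+t\,p_h(B_{h+1}|z)\le Q_h(z)+tb/2.$$
For $x\notin B_h$ and every $a$, it follows that $t(\widehat r_{h,t}-b)\le t\,r_{h,t}-tb/2\le Q_h$. Hence $f_h(x,\cdot)\le Q_h(x,\cdot)$, and so $v_h(x)\le V_h(x)$. Taking $h=1$ proves Theorem 4.4. ∎

## Appendix E. End-to-End Analysis

**Proof of Theorem 4.5.** Work on the event of Theorem 4.1. The estimates never exceed the true costs, so (LP) is feasible and has value at most $C^*$.

For part 1, take the pointwise maximum of the deletions for the $m+1$ costs and the at most $m+1$ policies in the mixture. Its size is at most $(m+1)^2\eta_n$, and enlarging a deletion can only lower costs. For each of these policies, $G_i^\psi\le(\widehat G_i+\epsilon\tau_i)/(1-\epsilon)$.

For part 2, inequality (4) gives $G_i\le(\widehat G_i+2\epsilon\tau_i)/(1-\epsilon)^2$.

In both cases, average over the mixture. For $\epsilon\le1/10$,
$$\frac{1+2\epsilon}{(1-\epsilon)^2}\le1+5\epsilon,\qquad\frac{C^*+2\epsilon\tau_0}{(1-\epsilon)^2}\le C^*+3\epsilon(C^*+\tau_0).$$
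The stated conditions on $n$ and $\zeta$ give $\eta_n\le\epsilon/\beta$, so Proposition 2.2 supplies visibility. The remark on exact feasibility follows from $1-2\epsilon\le(1-\epsilon)^2$. ∎

**Proof of Theorem 4.6.** Theorem 4.4 and visibility give, for every generated policy,
$$(1-\epsilon)G_i-2\epsilon\tau_i\le\widehat G_i\le G_i.\tag{5}$$
Consider a run with $C^*+\tau_0\le s_0\le(1+\epsilon)(C^*+\tau_0)$. Define $u(\pi)$ like $\widehat u$, but with true costs. Feasibility gives $\min_{\pi'}\lambda^\top u(\pi')\le1$ for every probability vector $\lambda$.

Apply Theorem 4.4 to the FQI call and divide by $\tau$. For some $\psi$ with $|\psi|\le\eta$,
$$\sum_i\lambda_i\frac{G_i^\psi(\pi)}{s_i}\le\min_{\pi'}\sum_i\lambda_i\frac{G_i(\pi')}{s_i}+\epsilon.$$
Use visibility and $\tau_i\le s_i$, and add $\lambda_0\tau_0/s_0$ to both sides. This gives $(1-\epsilon)\lambda^\top u(\pi)\le1+2\epsilon$. Hence $\lambda^\top\widehat u\le1+4\epsilon$. The definition of $\lambda$ then implies
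$$0\le\widehat u_i\le W,\qquad\frac{\omega^\top\widehat u}{\|\omega\|_1}\le\frac{1+4\epsilon}{1-\epsilon}.$$

Let $\overline u_i$ be the average of $\widehat u_i$ over the run. Compare the final $\ln\omega_i$ with $\ln\|\omega\|_1$, using $(1-\epsilon)y\le\ln(1+y)\le y$ on $[0,\epsilon]$:
$$(1-\epsilon)\frac{\epsilon T}W\,\overline u_i\le\ln(m+1)+\frac{\epsilon T}W\cdot\frac{1+4\epsilon}{1-\epsilon}.$$
By the choice of $T$, $\overline u_i\le(1+5\epsilon)/(1-\epsilon)^2\le1+9\epsilon$.

The uniform mixture of this run is thus feasible for (LP), with estimated objective at most $C^*+11\epsilon(C^*+\tau_0)$. Applying (5) to the solution of (LP) gives $G_i(\widehat\pi)\le(1+14\epsilon)\tau_i$ and $C(\widehat\pi)\le C^*+16\epsilon(C^*+\tau_0)$. ∎

## Appendix F. Lower Bounds

### F.1 Proof of Theorem 4.2

Choose $\psi$ with $|\psi|\le1/(4n)$ and $G-G^\psi>2\epsilon(G+\tau)$. The intervals of acceptable estimates in $M$ and $M_\psi$ are then disjoint.

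Couple the datasets so that they agree unless a logged transition is deleted. For separate transitions and for trajectories alike, this has probability at most $n|\psi|\le1/4$. The two success probabilities therefore sum to at most $5/4$.

For the last claim, define $\mathrm F_h$ recursively as the set of all capped backups of $\mathrm F_{h+1}$ in the two MDPs. Then $|\mathrm F_h|\le(2L)^H$. ∎

### F.2 Proof of Theorem 4.3

**Construction.** Take $\gamma\equiv1$, threshold $\tau$, and actions *keep*, *mix* and *exit*. Each step $h=2,\dots,H$ has one exit state and a *crowd* of $2N$ states. The crowd is split into a hidden half $S_h$ and its complement.

From $x_1$, *keep* leads to a uniform state of $S_2$, *mix* to a uniform crowd state, and *exit* to the exit state. From a crowd state at step $h<H$, *keep* leads to a uniform state on the same side. The other two actions lead to a uniform crowd state. Exit states lead to exit states.

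All costs occur at step $H$. The exit state has objective cost 1 and constraint cost 0. Crowd states have objective cost 0 and move to a terminal state that records only the constraint cost:

| | From $S_H$ | From the complement |
|---|---|---|
| Family A | $2\tau$ | $1$ with probability $2\tau$, otherwise $0$ |
| Family B | $2\tau$ or $0$, equally likely | $2\tau$ or $0$, equally likely |

Let $\Pi$ consist of "always keep" and "always exit".

**Completeness.** For $h\ge2$, take the functions that ignore the action and are constant on the crowd. For $h=1$, take all functions of the three actions. The expected final cost is constant on the crowd: it is $2\tau$ in A and $\tau$ in B. Crowd states lead only to crowd states before step $H$. All the stated backups therefore stay in these spaces.

**Coverage.** Under the uniform policy, each side has probability at least $\frac12(\frac23-3^{1-h})\ge\frac16$ at step $h\ge2$, and the exit state has probability $\frac13$. States are uniform within a side, so Assumption 2 holds with $\kappa=18$.

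The constraint cost of "always keep" is at most $2\tau$ on every path, and $2\tau\le G_1+\tau$. That of "always exit" is zero. Since also $\tau_0=1$, we get $\beta\le18$.

**Indistinguishability.** Generate each crowd state as a side and an index in $\{1,\dots,N\}$. Label these pairs by independent uniform bijections at each step. This puts a prior on each family.

Except with probability $Hn^2/N$, no pair repeats within a step. In that case the observed labels are uniformly random distinct labels, independent of the sides, actions and costs. It remains to compare the laws of the actions and final cost of one trajectory.

- If the first action is *exit*, the laws agree.
- The first $H-1$ actions are all *keep* with probability $3^{1-H}\le\tau$.
- Otherwise the final side is uniform given the actions. The cost equals $2\tau$ with probability $\frac12$ in both families, and the two cost laws differ by $\tau$ in total variation.

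The two data laws are thus within $2n\tau+2Hn^2/N$ in total variation. This is at most $1/4$ for $n\le1/(10\tau)$ and large $N$.

**Conclusion.** A policy that exits with probability $y$ has objective $y$. Its constraint cost is $2\tau(1-y)$ in A and $\tau(1-y)$ in B. A $\frac14$-solution needs $y\ge3/8$ in A. In B we have $C^*=0$, so it needs $y\le1/4$. The average success probabilities on the two families therefore sum to at most $5/4$. ∎

### F.3 Proof of Theorem 4.7

**Construction.** Put
$$k=H-1,\quad J=\lfloor d/2\rfloor-1,\quad q=\tau^{1/k}\ge\tfrac12,\quad\Delta=16\epsilon/k,\quad\theta=9/\beta.$$
Then $1-q\ge\ln(1/\tau)/(2k)$ and $\Delta\le(1-q)/2$.

Each step $h=2,\dots,H$ has $J$ hazard states and a safe absorbing state. Both actions at $x_1$ lead to a uniform hazard state. At each hazard state, an unknown bit says which of the two actions is good. The good action advances with probability $q$ and the bad one with probability $q(1+\Delta)$. Otherwise the process becomes safe. Advancing leads to a uniform hazard state, or to failure at step $H$.

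The objective is zero, $\gamma\equiv1$, and the failure probability must be at most $\tau$. Playing only good actions is feasible. The class of all $[0,1]$-valued functions, with all deterministic Markov policies, has capacity $d$ and satisfies Assumption 1.

**Data.** Steps are sampled independently. The law $\mu_1$ is uniform on the actions. For $h\ge2$, $\mu_h$ gives mass $\theta/(2J)$ to each hazard pair and the rest to the safe state.

Given failure, the hazard states visited by a deterministic Markov policy are independent, and each takes any value with probability at most $3/(2J)$. An advance to a given hazard state has probability at least $1/(2J)$. The cost-flow ratios are therefore at most $3$ at the first step, $9/\theta$ at the middle steps, and $6/\theta$ at the last. All are at most $\beta$.

**Reduction to guessing bits.** Run the output policy along a path that is forced to advance. Let $\mathrm{err}$ be its expected fraction of bad actions. For any policy,
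$$G_1=\tau\,\mathbb E\prod_{h=2}^H\big(1+\Delta\,\mathbf 1\{a_h\text{ is bad}\}\big)\ge\tau(1+16\epsilon\cdot\mathrm{err}).$$
An $\epsilon$-solution thus needs $\mathrm{err}\le1/16$. For a given policy, the law of the forced path does not depend on the bits. Its action probabilities are therefore randomized guesses of them.

**Information.** The symmetrized KL divergence between Bernoulli laws with means $q$ and $q(1+\Delta)$ is at most $3\Delta^2/(1-q)$. Two instances differing in one bit have data laws with KL divergence at most
$$\frac{n\theta}{2J}\cdot\frac{3\Delta^2}{1-q}\le\frac{768\,n\theta\epsilon^2}{Jk\ln(1/\tau)}.$$
For small $c$ this is at most $1/50$, so by Pinsker's inequality their total variation distance is at most $1/10$. Under uniform bits, each guess is wrong with probability at least $0.45$. Hence $\mathbb E\,\mathrm{err}\ge0.45$, and
$$\mathbb P(\mathrm{err}>1/16)\ge\frac{0.45-1/16}{15/16}>\frac38.\qquad∎$$
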